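# The Projection Method for Fast Consensus and a Spectral Threshold for the Nonnegativity of Its Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agaev and Chebotarev proved that projecting the initial opinions orthogonally onto the region of convergence to consensus of the DeGroot model yields a consensus with nonnegative weights, expressed through spanning trees. Their projection removes only the disagreement that never decays. We extend the theorem to the projection that also removes slowly decaying disagreement. Let $P$ be any stochastic matrix of order $n$, let the eigenvalues $\lambda_i$ of $I-P$ be ordered by increasing modulus, and let $|\lambda_\nu|<|\lambda_{\nu+1}|$. Put $\eta=\sum_{i\le\nu}|\lambda_i|\cdot\sum_{i>\nu}|\lambda_i|^{-1}$. If $\eta\le1/(n-\nu+1+C)$, where $C$ is an absolute constant, then removing the disagreement in the first $\nu$ modes gives nonnegative weights. Up to normalization, they obey a spanning forest formula with relative error $O((n-\nu)\eta)$ in every component. For $2\le\nu<n$, no threshold greater than $1/(n-\nu+1)$ guarantees nonnegativity. The earlier theorem is the case $\eta=0$.

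## 1. INTRODUCTION

In the DeGroot model [1], the opinions of $n$ agents evolve by the rule
$$x(k)=Px(k-1),\qquad k=1,2,\ldots,\tag{1}$$
where $P$ is a row stochastic influence matrix. If the network contains several groups that receive no outside influence, then (1) need not lead to agreement.

For this situation, Agaev and Chebotarev [2] proposed the orthogonal projection method. Suppose that the powers of $P$ tend to $P^\infty$. The initial vector is replaced by the nearest vector from which (1) reaches consensus. If $S$ denotes this projection, then $P^\infty S=\mathbf 1\alpha$ for a row vector $\alpha$. The main result of [2] (Theorems 2 and 3 there) is that $\alpha$ is a probability vector, although $S$ may have negative entries. Moreover, $\alpha$ is a combination of the stationary vectors of the groups, with coefficients expressed through spanning trees. The method was carried over to continuous time in [3] and compared with regularization by weak added links in [4]. Agaev and Khomutov [5] described it by a pseudoinverse for an arbitrary digraph.

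These results on the projection method concern the zero eigenvalue of $I-P$. If the groups are joined into one strongly connected network by links of any positive strength, then $S=I$. The method then does nothing, while convergence in (1) can be arbitrarily slow. The natural remedy is to project onto a smaller subspace, on which convergence is fast. But is the consensus still a weighted mean of the initial opinions? Continuity alone does not answer this question, since the unperturbed weights may be zero or arbitrarily small.

We answer it in terms of the eigenvalues alone. Theorem 1 extends the nonnegativity and the tree formula of [2] from $\eta=0$ to $\eta\le1/(n-\nu+1+C)$, where $\eta$ is the separation parameter (2). It assumes no reversibility, diagonalizability, given partition of the agents, or lower bound on the positive entries of $P$. Theorem 2 shows that, for $2\le\nu<n$, the reciprocal of this threshold is optimal up to the additive constant $C$. We are not aware of an earlier nonnegativity theorem for these weights with $\eta>0$.

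The separation of time scales is a classical subject; see [6, 7] for nearly decomposable matrices and [8] for metastability. For reversible chains, Avena, Castell, Gaudillière, and Mélot [9] use random forests to construct nearly invariant families of distributions with small overlap. Fornace and Lindsey [10] bound the error of reducing a reversible chain to a subset of its states. Our preparatory Lemmas 1 and 2 belong to this circle of ideas. The new issue is the sign of every weight, however small, and it calls for componentwise estimates.

Sections 2 and 3 contain the notation and the known facts that we use. Section 4 defines the procedure, Section 5 states the main theorem, and Section 6 shows its sharpness. The longer proofs are collected in the Appendix.

## 2. NOTATION

The *communication digraph* $\Gamma$ of $P$ has vertices $1,\ldots,n$ and an arc $(j,i)$ of weight $p_{ij}$ for each $p_{ij}>0$, $i\ne j$. Its Kirchhoff matrix is $L=I-P$. As in [2], a *final class* is the vertex set of a strong component that no arc enters from outside, and the vertices of final classes are *basic*. The matrix $P$ is *proper* if $1$ is its only eigenvalue of modulus one.

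List the eigenvalues of $L$, with multiplicities, so that $0=|\lambda_1|\le\cdots\le|\lambda_n|$. They lie in the disk $|\lambda-1|\le1$. Throughout, $\nu$ is an integer such that
$$1\le\nu<n,\qquad|\lambda_\nu|<|\lambda_{\nu+1}|.$$
We call such a $\nu$ *admissible* and put
$$s=\sum_{i\le\nu}|\lambda_i|,\qquad\tau=\sum_{i>\nu}\frac1{|\lambda_i|},\qquad\eta=s\tau,\qquad m=n-\nu+1.\tag{2}$$
Multiplying $L$ by a positive number does not change $\eta$.

Opinion vectors and the vector of ones $\mathbf 1$ are columns; weight vectors are rows. Inequalities between vectors or matrices are entrywise. The principal submatrix of $L$ on a set $W$ is $L_W$.

We write $\|X\|$ for the largest absolute row sum of a matrix and $|X|_1$ for the sum of the moduli of all its entries. For vectors, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean norm and the largest modulus of a component. Thus,
$$\|X\|\le|X|_1,\qquad|XY|_1\le|X|_1\|Y\|,\qquad|cX|_1\le\|c\|_\infty|X|_1.$$
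All constants in $O(\cdot)$ are absolute. For a nonnegative row $\rho$, the notation $y=O(\delta)\rho$ means that $|y_j|\le\mathrm{const}\cdot\delta\rho_j$ for every $j$.

## 3. AUXILIARY RESULTS ON FORESTS AND INVERSE MATRICES

The weight of a forest is the product of its arc weights. By the matrix forest theorem [11],
$$\det(zI+L)=\sum_k\sigma_kz^k,\qquad\operatorname{adj}(zI+L)=\sum_kF_kz^{k-1}.$$
Here $\sigma_k$ is the total weight of the spanning out-forests of $\Gamma$ with $k$ trees, and $(F_k)_{ij}$ is the weight of those in which $i$ belongs to a tree rooted at $j$. In particular, $F_k\ge0$. With $F_0=F_{n+1}=0$, comparison of coefficients gives
$$F_k+LF_{k+1}=\sigma_kI,\qquad F_k=\sum_{i\ge0}\sigma_{k+i}(-L)^i.\tag{3}$$

Next, let $Y$ be a nonsingular matrix with nonpositive off-diagonal entries and nonnegative row sums, and let $Z=Y^{-1}$. Consider the killed Markov chain with generator $-Y$, started at $i$. Its expected time at $j$ is $Z_{ij}$, and it visits $j$ with probability $Z_{ij}/Z_{jj}$. This gives the well-known inequalities (cf. [12])
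$$0\le Z_{ij}\le Z_{jj},\qquad Z_{ik}Z_{kj}\le Z_{ij}Z_{kk}.\tag{4}$$
Summing them, we obtain
$$\|Z\|\le\operatorname{tr}Z,\qquad Z^2\le(\operatorname{tr}Z)Z.\tag{5}$$
Deleting row and column $r$ from $Y$ produces a matrix of the same kind, whose inverse has the entries
$$Z_{ij}-Z_{ir}Z_{rj}/Z_{rr}.\tag{6}$$
Hence a deletion increases no entry of the inverse. By (4), it lowers the trace of the inverse by at most the $r$th row sum of $Z$.

## 4. PROJECTION ONTO THE REGION OF FAST CONVERGENCE

Let $N_\nu\subset\mathbb R^n$ be the invariant subspace of $L$ corresponding to $\lambda_{\nu+1},\ldots,\lambda_n$. Define the *region of fast convergence*
$$T_\nu=N_\nu\oplus\operatorname{span}\{\mathbf 1\},$$
and let $S_\nu$ be the orthogonal projection onto it. The procedure replaces $x(0)$ by $S_\nu x(0)$ and then runs (1).

Let $a$ be the row such that $a^{\rm T}$ is the orthogonal projection of $\mathbf 1$ onto $N_\nu^\perp$. Since $\mathbf 1\notin N_\nu$, we have $a\mathbf 1=\|a\|_2^2>0$. We call
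$$\alpha=a/(a\mathbf 1)$$
the *weight vector* of the procedure.

**Proposition 1.** *For every stochastic $P$ and admissible $\nu$, we have $e^{-tL}S_\nu\to\mathbf 1\alpha$ as $t\to\infty$. If $P$ is proper, then also $P^kS_\nu\to\mathbf 1\alpha$, and*
$$\limsup_{k\to\infty}\|P^kS_\nu-\mathbf 1\alpha\|^{1/k}\le\max_{i>\nu}|1-\lambda_i|<1.$$

Indeed, $\mathbf 1-a^{\rm T}\in N_\nu$, so $a^{\rm T}\in T_\nu$ and $aS_\nu=a$. Write $S_\nu x=\bar x\mathbf 1+z$ with $z\in N_\nu$. Multiplication by $a$ gives $\bar x=\alpha x$. The evolution of $z$ involves only $\lambda_{\nu+1},\ldots,\lambda_n$, which proves the proposition.

The zero eigenvalue of $L$ is semisimple, and its multiplicity is the number of final classes [11]. If $\nu$ is this number, then $\eta=0$ and $N_\nu$ is the range of $L$. By [2, Theorem 1], we then recover the original method. Larger values of $\nu$ remove slowly decaying modes as well.

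## 5. THE WEIGHTS OF THE AGENTS

Call a set $R$ of $\nu$ vertices a *root set* if it meets every final class. Equivalently, $L_W$ is nonsingular, where $W$ is the complement of $R$.

For $b\in R$ and $j\in W\cup\{b\}$, let $t^b_j$ be the total weight of the spanning out-forests that have the roots $(R\setminus\{b\})\cup\{j\}$ and contain $b$ in the tree rooted at $j$. Put $t^b_j=0$ for $j\in R\setminus\{b\}$, and set
$$t^b=\sum_jt^b_j,\qquad q^b_j=\frac{t^b_j}{t^b},\qquad\beta_b=\frac{(t^b)^2}{\sum_j(t^b_j)^2}=\frac1{\|q^b\|_2^2}.$$
By the all minors matrix tree theorem [13], the numbers $t^b_j$, $j\in W\cup\{b\}$, form row $b$ of $\operatorname{adj}L_{W\cup\{b\}}$. In particular, $t^b_b=\det L_W>0$. Thus, $q^b$ is the unique probability row that vanishes on $R\setminus\{b\}$ and for which $q^bL$ vanishes on $W$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P$ be a stochastic matrix of order $n$, let $\nu$ be admissible, and suppose that*
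$$\eta\le\frac1{m+C}.\tag{7}$$
*Then there is a root set $R$ for which the following assertions hold.*

1. *The weight vector $\alpha$ is a probability vector. Moreover, $\alpha_j>0$ if and only if $\Gamma$ has a path, possibly of length zero, from $j$ to $R$. In particular, all basic agents have positive weights.*

2. *For every agent $j$, the unnormalized weight $a_j$ satisfies*
$$\Bigl|a_j-\sum_{b\in R}\beta_bq^b_j\Bigr|\le Cm\eta\sum_{b\in R}\beta_bq^b_j.\tag{8}$$

**Remark 1.** Let $P\ne I$ and let $\nu$ be the number of final classes. Then $R$ has one vertex in each of them, and $q^b$ is the stationary vector of the class containing $b$. Since $\eta=0$, estimate (8) becomes the equality $a=\sum_b\beta_bq^b$. This contains the vanishing of the nonbasic weights [2, Theorem 2], as well as the positivity of the basic weights and the formula for their ratios [2, Theorem 3].

Eigenvalues depend continuously on the matrix, and so do the invariant subspaces of separated parts of the spectrum. This gives a stable version of the regularized power limit $P^\infty S$ of [2].

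**Corollary 1.** *Let $P_0$ be a proper stochastic matrix with $\nu<n$ final classes. For every stochastic $P$ sufficiently close to $P_0$, the limit $\lim_kP^kS_\nu(P)$ is a stochastic matrix of rank one. As $P\to P_0$, it tends to the regularized power limit of $P_0$.*

Since $\eta\le(\nu-1)(m-1)|\lambda_\nu/\lambda_{\nu+1}|$, there is also a condition involving only two eigenvalues.

**Corollary 2.** *If $\nu\ge2$ is admissible and*
$$\left|\frac{\lambda_\nu}{\lambda_{\nu+1}}\right|\le\frac1{(\nu-1)(m-1)(m+C)},$$
*then the conclusions of Theorem 1 hold.*

## 6. WHEN CAN A WEIGHT BE NEGATIVE?

Neither $\eta$ nor $\alpha$ depends on the scale of $L$. In examples, we may therefore specify any matrix $L$ with zero row sums and nonpositive off-diagonal entries, and then scale it so that $I-L$ is stochastic with a positive diagonal.

**Example 1.** Let $2\le\nu<n$, $k=n-\nu$, $0<\varepsilon,h<1$, and $M\ge1$. The system consists of $\nu-2$ isolated agents and $k+2$ agents with the Kirchhoff matrix
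$$\begin{pmatrix}\varepsilon&-\varepsilon&0\\ \varepsilon-1&1-\varepsilon&0\\-h\mathbf 1&0&(h+M)I-\frac Mk\mathbf 1\mathbf 1^{\rm T}\end{pmatrix}.$$
Thus, a tightly connected group of $k$ agents is influenced by agent 1 with strength $h$. The eigenvalues of $L$ are $0$ ($\nu-1$ times), $h$, $1$, and $h+M$ ($k-1$ times). Therefore,
$$\eta=h\Bigl(1+\frac{k-1}{h+M}\Bigr).\tag{9}$$

On the $k+2$ connected agents, put
$$\pi=(1-\varepsilon,\varepsilon,0,\ldots,0),\qquad y=\Bigl(h,0,\frac{1-h}k,\ldots,\frac{1-h}k\Bigr).$$
Then $\pi L=0$ and $yL=h(y-\pi)$. Hence, on these agents, $a=c_1\pi+c_2y$, where $a\pi^{\rm T}=ay^{\rm T}=1$. By Cramer's rule, $a_2=\varepsilon c_1$ has the sign of
$$yy^{\rm T}-\pi y^{\rm T}=\frac{(1-h)(1-mh)}k+h\varepsilon.\tag{10}$$

For instance, take $n=11$, $\nu=2$, and $\varepsilon=0.1$. In the uncoupled case $h=0$, the method of [2] gives approximately the weights $(0.107,\,0.012,\,0.098,\ldots,0.098)$. For every $h>0$, it gives $\pi$, so the opinions of nine agents are lost. The present procedure with $h=0.01$ gives $\alpha\approx(0.108,\,0.011,\,0.098,\ldots,0.098)$. With $h=0.2$, it gives $\alpha_2\approx-0.012$.

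Let $\eta^*(n,\nu)$ be the infimum of $\eta$ over all stochastic matrices of order $n$ for which $\nu$ is admissible and $\alpha$ has a negative component.

**Theorem 2.** *For all $2\le\nu<n$,*
$$\frac1{n-\nu+1+C}\le\eta^*(n,\nu)\le\frac1{n-\nu+1}.$$
*The same bounds hold if only entrywise positive matrices are considered.*

The lower bound is Theorem 1. For the upper bound, take $h$ slightly greater than $1/m$ in Example 1. Expression (10) is negative for small $\varepsilon$, while (9) tends to $h$ as $M\to\infty$. A small perturbation makes $P$ entrywise positive and preserves the inequality $\alpha_2<0$.

For fixed $\nu$, the order $m^{-2}$ in Corollary 2 cannot be improved either.

**Proposition 2.** *For $2\le\nu\le n-2$, there is a stochastic matrix of order $n$ with $|\lambda_\nu/\lambda_{\nu+1}|\le1/\lfloor m^2/4\rfloor$ whose weight vector has a negative component.*

## 7. CONCLUSION

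The orthogonal projection method remains an averaging procedure when it is used to remove slow modes, provided that the separation condition (7) holds. The spanning trees in the formula for the weights are then replaced by spanning forests with $\nu$ roots. For $2\le\nu<n$, the critical separation satisfies $1/\eta^*(n,\nu)=n-\nu+O(1)$, uniformly in $n$ and $\nu$. The constant $C$ supplied by the proof is large, and we have not evaluated it. Whether $\eta^*(n,\nu)$ equals $1/(n-\nu+1)$ exactly is left open.

## APPENDIX

Theorem 1 rests on four lemmas. Lemma 1 selects the roots. Lemma 2 constructs a basis of $N_\nu^\perp$ close to the vectors $q^b$, and Lemma 3 estimates the coordinates of $a$ in this basis. Lemma 4 describes the action of the nonnegative matrix $F_\nu$, which yields the exact leading constant in (7).

We assume throughout that $\eta\le\eta_0$ and $m\eta\le1$, where $\eta_0\le400^{-2}$ is a sufficiently small absolute constant.

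**Lemma 1.** (a) *If the complement of $W'$ has fewer than $\nu$ vertices and $L_{W'}$ is nonsingular, then $s\operatorname{tr}L_{W'}^{-1}\ge1/4$.*

(b) *There is a root set $R$ whose complement $W$ satisfies $\operatorname{tr}L_W^{-1}\le400\tau$.*

**Proof of Lemma 1.** For $\theta>0$, let $K=(I+\theta L)^{-1}$. This matrix is stochastic and satisfies (4). Note that $|1+\theta\lambda_i|\ge\max\{1,\theta|\lambda_i|\}$.

(a) All eigenvalues of $K$ have nonnegative real parts, and $|(1+\theta\lambda_i)^{-1}-1|\le\theta|\lambda_i|$. Hence $\operatorname{tr}K\ge\nu-\theta s$. By (6), each deletion of a vertex lowers the trace of the inverse by at most one. Also, $(\theta L_{W'})^{-1}-(I+\theta L_{W'})^{-1}$ equals the product of these two nonnegative inverses. Therefore,
$$\theta^{-1}\operatorname{tr}L_{W'}^{-1}\ge\operatorname{tr}(I+\theta L_{W'})^{-1}\ge1-\theta s.$$
Since $\theta$ is arbitrary, $s>0$. Now take $\theta=1/(2s)$.

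(b) We adapt the filtering argument of Lin and Vitter [14] for the median problem. Take $\theta=400\tau$ and $\delta=1/200$. The eigenvalues of $K$ give
$$\operatorname{tr}K\le\nu+\delta,\qquad\operatorname{tr}(K-K^2)\le\theta s+\tau/\theta\le\delta.$$
Put
$$d_j=K_{jj},\qquad x_{ij}=K_{ij}/d_j,\qquad\kappa_{ij}=x_{ij}x_{ji},\qquad f_i=\sum_jK_{ij}(1-\kappa_{ij}),$$
and write $d(U)=\sum_{j\in U}d_j$. By (4), we have $0\le\kappa_{ij}\le x_{ij}\le1$ and $\kappa_{ik}\ge\kappa_{ij}\kappa_{jk}$. For $x,x'\in[0,1]$, we have $x(1-xx')\le x(1-x')+x'(1-x)$. Consequently,
$$\sum_id_if_i\le2\sum_{i,j}d_id_jx_{ij}(1-x_{ji})=2\operatorname{tr}(K-K^2)\le2\delta.$$
Call $i$ *good* if $f_i\le1/40$. The other vertices have total $d$-weight at most $80\delta$.

Let $U_i=\{j:\kappa_{ij}\ge1/2\}$. Then $i\in U_i$ and
$$d(U_i)\ge\sum_{j\in U_i}K_{ij}\ge1-2f_i.$$
Let $i$ and $k$ be good. If $U_i$ and $U_k$ intersect, then $\kappa_{ik}\ge1/4$. If they are disjoint, then (4) gives
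$$\frac1{20}\ge\sum_{j\in U_k}K_{ij}\ge x_{ik}\sum_{j\in U_k}K_{kj}\ge\frac{19}{20}\kappa_{ik},$$
so $\kappa_{ik}<1/16$. It follows that "$U_i$ meets $U_k$" is an equivalence relation on the good vertices.

In each equivalence class, choose a vertex $r$ minimizing $f_r$, and denote the class by $\mathcal C_r$. Let $R$ be the set of chosen vertices. Every good vertex of $U_r$ lies in $\mathcal C_r$, so $d(\mathcal C_r)\ge19/20-80\delta>1/2$. Hence $\sum_{r\in R}f_r\le2\sum_id_if_i\le4\delta$. The sets $U_r$, $r\in R$, are disjoint, and so
$$|R|-8\delta\le\sum_{r\in R}d(U_r)\le\nu+\delta.$$
Thus, $|R|\le\nu$.

Let $W$ be the complement of $R$ and $Z=(I+\theta L_W)^{-1}$. By (6), $Z_{jj}\le d_j$ for all $j\in W$. For $j\in\mathcal C_r\setminus\{r\}$, we have $x_{rj}\ge1/4$, and (6) gives
$$Z_{jj}\le d_j(1-\kappa_{rj})\le4K_{rj}(1-\kappa_{rj}).$$
Therefore, $\operatorname{tr}Z\le16\delta+80\delta<1/2$. By (5), $L_W$ is nonsingular, $L_W^{-1}=\theta\sum_{k\ge1}Z^k$, and $\operatorname{tr}L_W^{-1}\le\theta$. Finally, $s\theta=400\eta<1/4$, so part (a) gives $|R|=\nu$. ∎

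Fix this root set and list its vertices first. Define
$$G=\begin{pmatrix}0&0\\0&L_W^{-1}\end{pmatrix},\qquad H=\begin{pmatrix}I\\-L_W^{-1}L_{WR}\end{pmatrix},\qquad g=\operatorname{tr}G\le400\tau.$$
The $n\times\nu$ matrix $H$ is nonnegative with unit row sums, and $GLH=0$.

Let $Q$ be the $\nu\times n$ matrix with rows $q^b$, and let $\rho=\sum_bq^b$. The row $q^b$ is proportional to row $b$ of $(I\;\;{-L_{RW}L_W^{-1}})$. Hence $\rho_j>0$ exactly when $\Gamma$ has a path from $j$ to $R$. By (5),
$$\|G\|\le g,\qquad q^bG\le gq^b,\qquad\rho G\le g\rho.\tag{A.1}$$

Write $QL=(\bar L\;\;0)$. The $\nu\times\nu$ matrix $\bar L$ has zero row sums and nonpositive off-diagonal entries. For a row $y$ of length $n$, put $c(y)=(y_b/\rho_b)_{b\in R}$. Block multiplication gives the first of the identities
$$y=c(y)Q+yLG,\qquad yLH=c(y)\bar L,\tag{A.2}$$
and the second follows on multiplying the first by $LH$.

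**Lemma 2.** *There are a $\nu\times n$ matrix $\Psi$ and a $\nu\times\nu$ matrix $A$ such that $\Psi L=A\Psi$, $\ker\Psi=N_\nu$, and $\Psi$ agrees with $Q$ in the columns indexed by $R$. Moreover,*
$$\operatorname{tr}\bar L\le(1+O(\eta))s,\qquad|A-\bar L|_1=O(\eta s),\qquad|A|_1+|\bar L|_1=O(s),\tag{A.3}$$
$$|QH-I|_1=O(\eta),\qquad|\Psi-Q|_1=O(\eta),\tag{A.4}$$
*and every row $c$ of length $\nu$ satisfies*
$$c\Psi=cQ+O(\eta\|c\|_\infty)\rho.\tag{A.5}$$

**Proof of Lemma 2.** Put $s_b=\bar L_{bb}$. If $s_b>0$, then $L_{W\cup\{b\}}$ is nonsingular, because the Schur complement of $L_W$ in it is $s_b/\rho_b$. Row $b$ of its inverse is the restriction of $q^b/s_b$. By the remark after (6), the trace of this inverse is at most $g+1/s_b$. Lemma 1(a) and the inequality $sg\le1/8$ now give $s_b\le8s$. Thus, $\|\bar L\|\le16s$.

For $b'\ne b$, (A.1) yields
$$(QH)_{bb'}=q^b_WL_W^{-1}(-L_{Wb'})\le g\,q^b_W(-L_{Wb'})\le g|\bar L_{bb'}|.$$
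Since $QH$ is stochastic, row $b$ of $QH-I$ has absolute sum at most $2gs_b$. In particular, $\|QH-I\|=O(\eta)$.

Consider the map
$$X\longmapsto Q+\bar L(XH)^{-1}XG$$
on the ball $\|X-Q\|\le1/4$. On this ball, $\|(XH)^{-1}\|\le2$. Since $\|\bar L\|\|G\|=O(\eta)$, the map takes values within $O(\eta)$ of $Q$ and has Lipschitz constant $O(\eta)$. It therefore has a fixed point $\Psi$. With $A=\bar L(\Psi H)^{-1}$, we have
$$\Psi=Q+A\Psi G.\tag{A.6}$$
The columns of $\Psi$ indexed by $R$ are those of $Q$, so $\Psi$ has rank $\nu$.

Put $Y=\Psi L-A\Psi$. By (A.2) and (A.6),
$$YG=\Psi-Q-A\Psi G=0,\qquad YH=\bar L-A\Psi H=0.$$
The first equality shows that the columns of $Y$ indexed by $W$ vanish. The second then gives $Y=0$.

Consequently, $\ker\Psi$ is invariant under $L$, and the spectrum of $L$ is the union, with multiplicities, of the spectra of $A$ and $L|_{\ker\Psi}$. Since $\|A\|\le32s<1/\tau\le|\lambda_{\nu+1}|$, the eigenvalues of $A$ are exactly $\lambda_1,\ldots,\lambda_\nu$. Hence $\ker\Psi=N_\nu$.

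As $\|(\Psi H)^{-1}-I\|=O(\eta)$ and $|\bar L|_1=2\operatorname{tr}\bar L$, we have $|A-\bar L|_1=O(\eta)\operatorname{tr}\bar L$. Together with $\operatorname{tr}A\le s$, this proves (A.3). Summing the bounds $2gs_b$ and using (A.6), we obtain (A.4). Finally, iteration of (A.6) gives $\Psi=\sum_{k\ge0}A^kQG^k$. By (A.1), the components of $cA^kQG^k$ are bounded in modulus by those of $\|c\|_\infty(g|A|_1)^k\rho$. This proves (A.5). ∎

Put $\tilde\rho=\mathbf 1^{\rm T}\Psi$. By (A.5),
$$\rho/2\le\tilde\rho\le2\rho.\tag{A.7}$$
The rows of $\Psi$ span $N_\nu^\perp$. Hence $a=c\Psi$ with $c=c(a)$, and $a\Psi^{\rm T}=\mathbf 1^{\rm T}\Psi^{\rm T}$. Let
$$\omega=\|\mathbf 1^{\rm T}-a\|_2.$$

**Lemma 3.** *We have $\|\rho\|_\infty\le1+O(\eta)$. The coordinates $c=c(a)$ satisfy*
$$c_b=\beta_b(1+O(m\eta)),\qquad-O(1)\le c_b\le m-\omega^2+O(1).\tag{A.8}$$

**Proof of Lemma 3.** The sets $V_b=\{j:H_{jb}>1/2\}$ are disjoint. Let $\hat q^b$ be $q^b$ with the components outside $V_b$ replaced by zeros, and let $\hat Q$ have the rows $\hat q^b$. Since $|q^b-\hat q^b|_1\le2(1-(QH)_{bb})$, (A.4) gives
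$$|Q-\hat Q|_1=O(\eta),\qquad|\Psi-\hat Q|_1=O(\eta).$$
The first of these implies the bound on $\rho$.

Put $u_b=1/\|\hat q^b\|_2$ and $D=\operatorname{diag}(u_b)$. Each $q^b$ has at most $m$ nonzero components. Hence $1\le\beta_b\le m$, $1\le u_b\le2\sqrt m$, and
$$|u_b-\sqrt{\beta_b}|\le u_b\sqrt{\beta_b}\,\|q^b-\hat q^b\|_2=O(m\eta).$$

Write $D\Psi=\Theta+\Xi$, where $\Theta=D\hat Q$. The rows of $\Theta$ are unit vectors with disjoint supports, so $\Theta\Theta^{\rm T}=I$ and $\|\Theta^{\rm T}\|\le1$. Also, $|\Xi|_1=O(\eta\sqrt m)$, and $\eta\sqrt m\le\sqrt\eta$ is small. Therefore,
$$D\Psi\Psi^{\rm T}D=I+\Delta,\qquad|\Delta|_1=O(\eta\sqrt m).$$
For $\xi=cD^{-1}$, the equation $a\Psi^{\rm T}=\mathbf 1^{\rm T}\Psi^{\rm T}$ becomes
$$\xi(I+\Delta)=u+\mathbf 1^{\rm T}(\Psi-Q)^{\rm T}D.$$
The last term has absolute sum $O(\eta\sqrt m)$. It follows first that $\|\xi\|_\infty=O(\sqrt m)$, and then that $|\xi-u|_1=O(m\eta)$. Thus,
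$$c_b=u_b(u_b+\delta_b),\qquad\sum_b|\delta_b|=O(m\eta)=O(1).$$
This proves the first estimate in (A.8). In particular, $\|c\|_\infty=O(m)$.

Since $u_b\ge1$, we have $c_b\ge1-|\delta_b|-\delta_b^2/4$. This gives the lower bound in (A.8), and also
$$\sum_{b'\ne b}c_{b'}\ge\nu-1-O(1).$$
On the other hand, by (A.4) and the Pythagorean theorem,
$$\sum_bc_b=a\mathbf 1+O(m\eta)=\|a\|_2^2+O(1)=n-\omega^2+O(1).$$
Subtraction yields the upper bound. ∎

**Lemma 4.** *We have $\sigma_\nu>0$, and the nonnegative matrix $J=F_\nu/\sigma_\nu$ has the following properties.*

(a) *If $0\le w\le\mu\rho$ for a number $\mu\ge0$, then $wJ=wHQ+O(\eta\mu)\rho$.*

(b) *If $y=c\Psi$ and $0\le c_b\le\bar c$ for all $b$, then $y\ge yJ-\eta\bar c\,(1+O(\eta))\rho$.*

**Proof of Lemma 4.** We have
$$\frac{\det(zI+L)}{z^\nu\prod_{i>\nu}\lambda_i}=\prod_{i\le\nu}\Bigl(1+\frac{\lambda_i}z\Bigr)\prod_{i>\nu}\Bigl(1+\frac z{\lambda_i}\Bigr),$$
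where $\prod_{i>\nu}\lambda_i>0$. In the two products on the right, the coefficients of $z^{-k}$ and $z^k$ have moduli at most $s^k/k!$ and $\tau^k/k!$, respectively. Hence the constant term of the right-hand side is $1+O(\eta)$. The coefficient of $z^i$, $i\ge0$, has modulus at most $\tau^ie^\eta$, and that of $z^{-1}$ has modulus at most $se^\eta$. Thus, $\sigma_\nu>0$, and the nonnegative numbers $\gamma_i=\sigma_{\nu+i}/\sigma_\nu$ satisfy
$$\gamma_i\le(1+O(\eta))\tau^i\quad(i\ge0),\qquad\gamma_{-1}=O(s).\tag{A.9}$$

Put $J^\pm=F_{\nu\pm1}/\sigma_\nu\ge0$. By (3),
$$J=\sum_{i\ge0}\gamma_i(-L)^i,\qquad J^+=\sum_{i\ge0}\gamma_{i+1}(-L)^i,$$
$$I-J=J^+L,\qquad JL=\gamma_{-1}I-J^-.\tag{A.10}$$
For every polynomial $p$, we have $\tilde\rho\,p(L)=\mathbf 1^{\rm T}p(A)\Psi$. Apply this to $J$, $J^+$, and $J^-$, and use (A.3), (A.5), and (A.9). Since these three matrices are nonnegative, (A.7) allows us to replace $\tilde\rho$ by $\rho$:
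$$\rho J=O(1)\rho,\qquad\rho J^+=O(\tau)\rho,\qquad\rho J^-=O(s)\rho.\tag{A.11}$$

(a) Let $v=wJ$. By (A.10) and (A.11), $v=O(\mu)\rho$ and $vL=O(s\mu)\rho$. Hence $\|c(v)\|_\infty=O(\mu)$, and (A.1) and (A.2) give
$$v=c(v)Q+O(\eta\mu)\rho.\tag{A.12}$$
Multiply this by $H$. As $\rho H=\mathbf 1^{\rm T}QH$, (A.4) implies $\|vH-c(v)\|_\infty=O(\eta\mu)$. Furthermore,
$$wH-vH=wJ^+LH=c(wJ^+)\bar L,$$
and every component of this row is $O(\tau\mu)|\bar L|_1=O(\eta\mu)$. Thus, $\|c(v)-wH\|_\infty=O(\eta\mu)$. Substitution in (A.12) proves (a).

(b) We have $y-yJ=c'\Psi$, where $c'=c(\gamma_1A-\gamma_2A^2+\cdots)$. By (A.3) and (A.9),
$$\|c'\|_\infty=O(\eta\bar c),\qquad\|c'-\gamma_1c\bar L\|_\infty=O(\eta^2\bar c).$$
So (A.5) gives $y-yJ=\gamma_1c\bar LQ+O(\eta^2\bar c)\rho$. Since $c\ge0$ and $|\bar L_{b'b}|\le\bar L_{b'b'}$, every component of $c\bar L$ is at least $-\bar c\operatorname{tr}\bar L$. It remains to note that $\gamma_1\operatorname{tr}\bar L\le(1+O(\eta))\eta$. ∎

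**Proof of Theorem 1.** If $C\ge1/\eta_0$, then (7) implies the standing assumptions of the Appendix. Take the root set of Lemma 1.

By (A.5) and Lemma 3,
$$a=c(a)Q+O(m\eta)\rho=\sum_b\beta_b(1+O(m\eta))q^b+O(m\eta)\rho.\tag{A.13}$$
Since $\rho\le\sum_b\beta_bq^b$, this proves item 2 for sufficiently large $C$. It also shows that $a_j=0$ whenever $\rho_j=0$.

We turn to item 1. By (A.13) and the lower bound in (A.8), $a\ge-O(1)\rho$. In view of (A.7), there is a least $\zeta\ge0$ such that
$$y=a+\zeta\tilde\rho\ge0,$$
and $\zeta=O(1)$. We will show that $y$ is bounded below by a positive multiple of $\rho$, which forces $\zeta=0$.

We have $y=c(y)\Psi$ with $c(y)=c(a)+\zeta\mathbf 1^{\rm T}$. The coordinates $c(y)_b=y_b/\rho_b$ are nonnegative, and by (A.8) they do not exceed $m-\omega^2+O(1)$. Lemma 4(b) and the inequality $m\eta\le1$ give
$$y\ge yJ-\eta\bigl(m-\omega^2+O(1)\bigr)\rho.\tag{A.14}$$

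To bound $yJ$ from below, put
$$\rho^*=\max\{1,\|\rho\|_\infty\}=1+O(\eta),\qquad w_j=\rho_jy_j/\rho^*.$$
Then $0\le w\le y$ and $w\le\|y\|_\infty\rho$. Both $\|a\|_\infty$ and $\|y\|_\infty$ are $O(1+\omega)$. Let $\psi^b$ be row $b$ of $\Psi$. Using $\rho\ge q^b$, $y\ge0$, $y\ge a$, and (A.4), we obtain
$$\begin{aligned}\rho^*(wH)_b&\ge\sum_jq^b_jH_{jb}y_j\ge q^by^{\rm T}-\bigl(1-(QH)_{bb}\bigr)\|y\|_\infty\\&\ge q^ba^{\rm T}-O(\eta(1+\omega))\ge\psi^ba^{\rm T}-O(\eta(1+\omega)).\end{aligned}$$
Here $\psi^ba^{\rm T}=\psi^b\mathbf 1=1+O(\eta)$. Hence every component of $wH$ is at least $1-O(\eta(1+\omega))$. Since $J\ge0$, Lemma 4(a) yields
$$yJ\ge wJ\ge\bigl(1-O(\eta(1+\omega))\bigr)\rho.\tag{A.15}$$

Combining (A.14) and (A.15), we find an absolute constant $C_1$ such that
$$y\ge\bigl(1-\eta(m-\omega^2+C_1\omega+C_1)\bigr)\rho\ge\bigl(1-\eta(m+C_2)\bigr)\rho,$$
where $C_2=C_1+C_1^2/4$. Choose $C>C_2$. By (7), the last coefficient is positive. If $\zeta$ were positive, then by (A.7) it could be decreased with $y$ remaining nonnegative, contrary to its choice. Thus, $\zeta=0$ and
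$$a\ge\bigl(1-\eta(m+C_2)\bigr)\rho.$$
So $a$ is nonnegative and has the same support as $\rho$, namely the vertices with a path to $R$. Every basic vertex has such a path, because $R$ meets its final class. ∎

**Proof of Proposition 2.** Let $k=\lfloor m/2\rfloor$, $l=\lceil m/2\rceil$, and $h=1/(kl)<1$. Modify Example 1 by replacing agents 1 and 2 with a chain of agents $v_0,\ldots,v_l$. Agent $v_j$ is influenced by $v_{j+1}$ with weight $\varepsilon$ if $j<l$, and by $v_0$ with weight $1$ if $j>0$. The group of $k$ agents is influenced by $v_0$ with weight $h$. Together with the $\nu-2$ isolated agents, this makes $n$ agents.

The block of $L$ belonging to the chain has the eigenvalues $0$ and $1+\varepsilon$ ($l$ times). Therefore, $|\lambda_\nu/\lambda_{\nu+1}|\le h=1/\lfloor m^2/4\rfloor$.

Let $\pi$ be the stationary row of the chain. Let $y$ be the left eigenvector for the eigenvalue $h$ that equals $1$ on the group; then $y\mathbf 1=0$. The eigenvector equations at $v_1,\ldots,v_l$ show that, for a left eigenvector with eigenvalue $\lambda\in\{0,h\}$, the component at $v_j$ is $(\varepsilon/(1-\lambda))^j(1+o(1))$ times the component at $v_0$, as $\varepsilon\to0$. Hence $\pi_{v_0}\to1$ and $y_{v_0}\to-k$.

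On the non-isolated agents, $a=c_1\pi+c_2y$. As $\varepsilon\to0$, this vector tends to the indicator of the group together with $v_0$. Thus, $c_2\to1$ and $c_1\to k+1$. Consequently,
$$\varepsilon^{-l}a_{v_l}\to k+1-k(1-h)^{-l}<k+1-k(1+lh)=0,$$
and $\alpha_{v_l}<0$ for small $\varepsilon$. ∎
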